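# LIMITS OF THE ESTIMATES OF THE OPTIMAL TRANSFORMATIONS WHEN THE NUMBER OF KNOTS IS PROPORTIONAL TO THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Spline estimates of the Breiman–Friedman optimal transformations are computed from ranks, with a fixed number of observations between consecutive knots. We show that the estimated maximal correlation converges under any bounded copula density. For step functions, its limit and the angular error of the estimate obey the formulas of high-dimensional Gaussian canonical correlation analysis. For every degree, the noise level and the onset of a perfect fit are determined by the largest leverage of the spline space.

**1. Introduction.** Breiman and Friedman (1985) call centred functions $h(Y),\phi_1(X_1),\dots,\phi_d(X_d)$ optimal if they minimize $E\{h(Y)-\sum\phi_j(X_j)\}^2$ subject to $Eh^2(Y)=1$. The minimum is $1-\lambda_1$, where $\lambda_1$ is the top eigenvalue of a compact operator. Burman (1991) estimated these functions by splines on $k\le n^{1-\delta}$ equal intervals and obtained the univariate rate of convergence. He observed that in practice the knots are put at sample quantiles, so that no B-spline is left without data.

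If every interval receives the same number $b$ of observations, nothing forces $b$ to grow. We ask what the estimates converge to when $b$ stays fixed. We fit the splines to the ranks, assume no smoothness, and obtain three answers.

(i) For splines of any degree the estimate of $\lambda_1$ has a limit. Let $a$ be the largest interior diagonal entry of the hat matrix. The limit is 1 if and only if $(d+1)a\ge1$, which can happen with far fewer than $n$ parameters. Otherwise, for $\lambda_1$ below an explicit threshold, the limit is an explicit function of $a$, and the estimated $h$ is asymptotically orthogonal to the true one.

(ii) For step functions we find the limit in closed form for every $\lambda_1$, and also the limiting angle between the estimated and the true $h$ above the threshold.

(iii) The estimates are consistent whenever $k\to\infty$ and $k=o(n)$. With equal intervals on the original scale they break down once $k$ is of larger order than $n/\log n$.

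Let us describe the related work. The usual theory of series estimates compares sample and population Gram matrices, and requires $k\log k=o(n)$ [see Belloni, Chernozhukov, Chetverikov and Kato (2015)]. Canonical correlations in dimensions proportional to $n$ were studied by Wachter (1980) in the null case and by Bao, Hu, Pan and Zhou (2019) under finite rank alternatives. Bykhovskaya and Gorin (2023) found the angles. The formulas in (ii) are those of these authors. Their results concern Gaussian or nearly Gaussian vectors, whereas a vector of B-splines has a bounded number of nonzero entries.

For two independent variables and step functions, the data form a random regular bipartite graph. Our limit then reduces to the bipartite form of the theorem of Friedman (2008) [see Brito, Dumitriu and Harris (2022)]. The related regular block model is treated in arXiv:2612.17118. Dogon and Maor (2026) show that the average degree does not determine the second eigenvalue of an irregular random graph, which resembles the role of $a$ in (i). Here there are $d+1$ dependent rankings, an arbitrary bounded copula density and overlapping basis functions.

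Our proof uses none of these results. We construct a Gaussian field for which a counting bound on entropy is sharp, and perturb its mean in the direction of a supposed eigenvector. Such bounds were applied to eigenvectors of random regular graphs by Backhausz and Szegedy (2019), who take the spectral edge from Friedman's theorem. Austin (2025) obtained norm bounds for Haar unitary matrices from a related entropy. Gaussian changes of measure were used for quadratic forms by Audibert and Catoni (2011) and Oliveira (2016).

Section 2 contains the assumptions and Section 3 the main results. Section 4 states the technical results on which they rest. The proofs are in Sections 5, 6b and 7, and Section 6a gives explicit extremal functions.

**2. Some basic results.** Let $Y,X_1,\dots,X_d$ have continuous distribution functions, and let $Z=(Z_0,\dots,Z_d)$ be their probability integral transforms. We regard all transformations as functions of the $Z_j$. Write $E_j=E(\cdot\,|Z_j)$, and let $H_j$ be the space of centred square integrable functions of $Z_j$. The letter $c$ denotes positive constants which do not depend on $n$.

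ASSUMPTION 1. If $g_j\in H_j$ and $g_0+\dots+g_d=0$, then every $g_j$ is zero.

ASSUMPTION 2. $Z$ has a bounded density $f$.

These follow from Assumptions 1 and 4 of Burman (1991). Assumption 2 makes the pairwise conditional expectations compact. By Breiman and Friedman (1985, Section 5), $H_1+\dots+H_d$ is closed. If $P_{\mathbf X}$ is the projection on it, then $U=E_0P_{\mathbf X}$ is compact and nonnegative on $H_0$. Let $1>\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $h_l$. The optimal transformations are the pairs $(h,P_{\mathbf X}h)$ with $Uh=\lambda_1h$ and $\|h\|=1$.

On $R^n$ we use $\langle u,v\rangle_n=n^{-1}u'v$. Let $\Pi$ be the orthogonal projection on the vectors $\{s((r-\frac12)/n)\}_{r\le n}$, where $s$ is a spline of degree $q\ge0$ with simple knots at the multiples of $1/k$. Unless otherwise stated, $n=bk$ for a fixed integer $b\ge q+1$. Let $\Pi^\infty$ be the projection of $\ell^2(\mathbb Z)$ on the closed span of the B-splines with integer knots, evaluated at the points $(r-\frac12)/b$. It commutes with the shift by $b$. Define
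$$a=\max_r\Pi^\infty_{rr}.$$

LEMMA 2.1. *We have $\sum_s|\Pi_{rs}-\Pi^\infty_{rs}|\to0$ as $\min(r,n-r)\to\infty$. The rows of $\Pi^\infty$ sum to 1, and $\sum_{r=1}^b\Pi^\infty_{rr}=1$. Moreover:*

(P1) $|\Pi_{rs}|\le ce^{-|r-s|/c}$.

(P2) *For every $\beta>a$ there is an $r_0$ such that $\Pi_{rr}\le\beta$ for $r_0<r\le n-r_0$.*

(P3) $\|\Pi g-g\|_n\to0$ *if $g_r=g(r/n)$ with $g$ continuous.*

PROOF. Let $\mathbf B$ be the finite or infinite matrix of sampled B-splines. On each knot interval, the $q+1$ nonvanishing B-splines are a basis of the polynomials of degree $q$. Since $b\ge q+1$, the band matrix $\mathbf B'\mathbf B$ has its spectrum in a fixed interval $[c^{-1},c]$. Its inverse is therefore within $ce^{-w/c}$ of a fixed polynomial of degree $w$ in $\mathbf B'\mathbf B$ [compare Demko (1977)].

Substitute this polynomial in $\Pi=\mathbf B(\mathbf B'\mathbf B)^{-1}\mathbf B'$. The result has bandwidth $O(w)$, and its rows far from the ends are the same in the finite and infinite cases. This gives (P1), the first assertion and (P2). The two sums follow from $\Pi\mathbf 1=\mathbf 1$ and $\operatorname{tr}\Pi=k+q$. Uniform approximation by splines gives (P3). □

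**3. Spline estimates based on ranks and their limits.** Let $Z(1),\dots,Z(n)$ be independent copies of $Z$, and let $R_{ji}$ be the rank of observation $i$ in variable $j$. Let $\hat P_j$ be the matrix with entries $\Pi_{R_{ji},R_{ji'}}$, and let $\hat H_j$ be the space of centred vectors in its range. Let $\hat P_{\mathbf X}$ project on $\hat H_1+\dots+\hat H_d$.

Denote by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the eigenvalues of $\hat U=\hat P_0\hat P_{\mathbf X}$ on $\hat H_0$. The estimates are a top eigenvector $\hat h$ with $\|\hat h\|_n=1$, and vectors $\hat\phi_j\in\hat H_j$ with $\sum\hat\phi_j=\hat P_{\mathbf X}\hat h$. They are Burman's estimates applied to the ranks, and $1-\hat\lambda_1$ is his $e_{kn}^{*2}$.

For $0<\alpha<1/(d+1)$, define
$$\tau_\alpha=\Big\{\frac{d\alpha^2}{(1-\alpha)(1-d\alpha)}\Big\}^{1/2},\qquad \Lambda_\alpha(t)=\frac{\{\alpha+(1-\alpha)t\}\{d\alpha+(1-d\alpha)t\}}{t}\quad\text{for }\tau_\alpha\le t\le1 .$$
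For $t<\tau_\alpha$ put $\Lambda_\alpha(t)=\Lambda_\alpha(\tau_\alpha)$. Then $\tau_\alpha<1$, the function $\Lambda_\alpha$ increases strictly on $[\tau_\alpha,1]$ to $\Lambda_\alpha(1)=1$, and
$$\Lambda_\alpha(0)=\big\{\sqrt{\alpha(1-d\alpha)}+\sqrt{d\alpha(1-\alpha)}\big\}^2 .$$
In this section $l$ is fixed and all limits are in probability.

THEOREM 3.1. *Let $n=bk$ with $b$ fixed. Then $\hat\lambda_l$ converges to a constant $\lambda_l^\infty$.*

(a) *If $(d+1)a\ge1$, then $\lambda_l^\infty=1$.*

(b) *If $(d+1)a<1$, then*
$$\max\{\Lambda_a(0),\ \lambda_l+(1-\lambda_l)/b\}\le\lambda_l^\infty\le\Lambda_a(\lambda_l)<1 .$$
*In particular, $\lambda_l^\infty=\Lambda_a(0)$ whenever $\lambda_l\le\tau_a$.*

(c) *If $(d+1)a<1$ and $\lambda_1<\tau_a$, then $\langle\hat h,h\rangle_n\to0$ for every $h\in H_0$.*

THEOREM 3.2. *Let $q=0$ and $b>d+1$, so that $a=1/b$.*

(a) $\lambda_l^\infty=\Lambda_a(\lambda_l)$ *for every $l$.*

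(b) *If $\lambda_1>\tau_a$, then*
$$\sum_{l:\,\lambda_l=\lambda_1}\langle\hat h,h_l\rangle_n^2\to\frac1{1+\Delta(\lambda_1)},\qquad \Delta(t)=\frac{a(1-t)}{t^2-\tau_a^2}\Big(t+\frac{da}{1-da}\Big).$$

THEOREM 3.3. *Let $k\to\infty$ and $k/n\to0$, where $k$ need not divide $n$.*

(a) $\hat\lambda_l\to\lambda_l$. *If $\lambda_1>0$, the infimum of $\|\hat h-h^*\|_n+\sum_j\|\hat\phi_j-\phi_j^*\|_n$ over the optimal transformations tends to zero.*

(b) *Suppose that the original variables have bounded densities on $[0,1]$ and that splines with equally spaced knots are fitted to them instead of the ranks. If $k\log n/n\to\infty$, then $e_{kn}^{*2}=0$ with probability tending to one.*

To see what Theorem 3.1 means, take $q=1$. The Gram matrix is tridiagonal, and inverting it gives
$$a=\frac1s-\frac{2b-1}{bs(b+s)},\qquad s=\{(b^2-1)/3\}^{1/2}.$$
For $b=10$ we get $a\approx0.153$, while the average leverage is $0.1$. For two independent variables $\hat\lambda_1\to4a(1-a)\approx0.519$, whereas Gaussian data of the same dimensions give $0.36$. For $d=6$ the unexplained variance tends to zero under every law satisfying our assumptions, although only about $0.7n$ parameters are fitted.

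REMARKS. (a) The limits in Theorem 3.2 involve the dependence among the $X_j$ only through the $\lambda_l$. Above the threshold, inverting $\Lambda_a$ gives a consistent estimate of $\lambda_l$.

(b) For $q\ge1$ and $\lambda_l>\tau_a$, we identify the limit through the operator $U^\infty$ of Section 4, but we have no closed form for it. We prove no rates. For $q\ge1$ the configurations that produce $\Lambda_a(0)$ are rare, and convergence may be very slow.

(c) Our estimates are piecewise polynomials in the empirical distribution function. For $q\ge1$ they differ from piecewise polynomials in the original variable with the same knots.

**4. Some important results.** We first describe how the sample looks from a typical observation.

DEFINITION 4.1. (a) The *rank graph* has vertices $1,\dots,n$, with a directed edge of colour $j$ from $i$ to $i'$ when $R_{ji'}=R_{ji}+1$. Vertex $i$ has mark $Z(i)$ and labels $R_{ji}\bmod b$.

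(b) Let $\mathbb T$ be the rooted tree in which each vertex lies on $d+1$ doubly infinite directed lines, one of each colour. The root has mark $Z$. Moving outward, when a $j$-line is first met at a vertex with mark $z$, its other vertices receive independent marks from the law of $Z$ given $Z_j=z_j$. Each line is labelled cyclically modulo $b$ from an independent uniform start. Call this probability space $\Omega$. The map $T_j$ that moves the root one step along its $j$-line preserves the measure.

(c) A function $\Phi$ on $\Omega$ is *local* if it depends only on the labels in some ball about the root and on the dyadic cubes, of some fixed side, that contain the marks in this ball. Let $\Phi^n(i)$ be its value on the corresponding ball about $i$ in the rank graph. We set $\Phi^n(i)=0$ if that ball is not a copy of the ball in $\mathbb T$.

We need two more pieces of notation. Cut the ranks of each variable into *blocks* at the ranks in one residue class modulo $L$. All blocks except the first two and the last two of each variable are called *inner*.

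Next, fix an integer $J$ and a finite partition of $R$ into intervals. Let $x=\{x_j(r)\}$ be an array indexed by variable and rank, and choose $i$ uniformly from $1,\dots,n$. Let $[x_j]$ be the interval containing $x_j(R_{ji})$, and let $\zeta=(\zeta_0,\dots,\zeta_d)$ be the dyadic cube of side $2^{-J}$ containing $Z(i)$. With Ent denoting entropy, put
$$\mathcal I(x)=\sum_j\operatorname{Ent}([x_j]\mid\zeta_j)-\operatorname{Ent}([x_0],\dots,[x_d]\mid\zeta).$$

LEMMA 4.2. (a) *For local $\Phi$, $n^{-1}\sum_i\Phi^n(i)\to E\Phi$ in probability. In particular, all but $o_P(n)$ balls of a given radius are copies of the ball in $\mathbb T$.*

(b) *For all $L$ and $\eta>0$ there is a $\delta>0$ such that, with probability tending to one, every set of $s\le\delta n$ observations meets at least $(d-\eta)s$ inner blocks, counted over all the variables.*

(c) *There are constants $\varepsilon_J\to0$ such that, for any partition, any nonrandom probability measures $\pi_n$ and any $\eta>0$,*
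$$\Pr\Big\{\int e^{n\mathcal I(x)}\pi_n(dx)>e^{n(\varepsilon_J+\eta)}\Big\}\to0 .$$

We will use only countably many statements of this kind. Every subsequence of sample sizes has a further subsequence along which they all hold almost surely. So we may regard the data as a fixed sequence for which they hold, and we pass to further subsequences freely.

A sequence $u\in R^n$ with $\|u\|_n$ bounded converges *weakly* to $W\in L^2(\Omega)$ if $\langle u,\Phi^n\rangle_n\to EW\Phi$ for all local $\Phi$. It converges *strongly* if also $\|u\|_n\to\|W\|$. Since local functions are dense, Lemma 4.2(a) gives the usual facts. Bounded sequences have weakly convergent subsequences, every $W$ is a strong limit, and the inner product of a weakly and a strongly convergent sequence converges. The vector $\{g(Z(i))\}$ converges strongly to $g(Z)$ for continuous $g$. By the law of large numbers we may assume this for any countable family of square integrable $g$ as well.

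If $u=(u_0,\dots,u_d)$ has weak limit $(W_0,\dots,W_d)$, we call $u^\circ=(E_0W_0,\dots,E_dW_d)$ its *profile*. We write $\|u\|^2=\sum\|u_j\|^2$.

With $r$ the label of the root on its $j$-line, define
$$P_j^\infty W=\sum_s\Pi^\infty_{r,r+s}\,W\circ T_j^s .$$
By Lemma 2.1, $\hat P_j\Phi^n\to P_j^\infty\Phi$ strongly for local $\Phi$. Hence $P_j^\infty$ is an orthogonal projection, and $u\to W$ implies $\hat P_ju\to P_j^\infty W$ in either sense. Let $H_j^\infty\supset H_j$ be the centred part of its range. Weak limits from $\hat H_j$ lie in $H_j^\infty$, and every element of $H_j^\infty$ is a strong limit from $\hat H_j$.

Let $P^\infty_{\mathbf X}$ project on the closure of $H_1^\infty+\dots+H_d^\infty$. Let $\mu_1\ge\mu_2\ge\cdots$ be the max–min values of $U^\infty=P_0^\infty P_{\mathbf X}^\infty$ on $H_0^\infty$.

For elements $u_0,\dots,u_d$ of a Hilbert space, put
$$Q(u;t)=\|u_0+\dots+u_d\|^2-(1-t)\|u_0\|^2,$$
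and write $Q_n$ when the norm is $\|\cdot\|_n$. For $0<\alpha<1/(d+1)$ and $\tau_\alpha\le t<1$, put
$$p_0=\frac{\alpha}{\alpha+(1-\alpha)t},\qquad p_1=\dots=p_d=\alpha,\qquad \theta_j=\frac{p_j}{1-p_j},$$
$$\gamma=\frac{1-\alpha}\alpha,\qquad\omega=1-\sum_{j=0}^dp_j,\qquad\kappa=\frac{1-\alpha}{1-p_0}.$$
Then $\gamma\theta_0=1/t$ and $\gamma\theta_j=1$ for $j\ge1$. Direct substitution gives
$$\omega=(1-p_0)(1-d\alpha)(1-\tau_\alpha^2/t)>0,\qquad 1-\Lambda_\alpha(t)=\frac{\omega(p_0-\alpha)}{p_0(1-p_0)}=\frac{\omega\alpha(1-t)}{tp_0}.\tag{4.1}$$

The next result is the main step. It bounds the sample problem at level $\Lambda_\alpha(t)$ by the population problem at level $t$.

THEOREM 4.3. *Let $\Pi$ be any nonrandom sequence of orthogonal projections satisfying* (P1)–(P3) *for some constant $a$. Let $a<\alpha<1/(d+1)$ and $\tau_\alpha<t<1$. There is an $\eta>0$ such that every weakly convergent sequence $u$ with $\hat P_ju_j=u_j$ satisfies*
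$$\liminf\big[Q_n(u;\Lambda_\alpha(t))-\eta(\|u\|_n^2-\|u^\circ\|^2)\big]\ge\omega\,Q\big((\kappa u_0^\circ,u_1^\circ,\dots,u_d^\circ);t\big).$$

THEOREM 4.4. *Let $(d+1)a<1$. Then $\liminf\hat\lambda_l\ge\mu_l$. If $\hat\lambda_l\to\lambda>\Lambda_a(0)$ along a subsequence, then $\lambda=\mu_l$. In that case, along a further subsequence, the first $l$ eigenvectors of $\hat U$ converge strongly to eigenfunctions of $U^\infty$, and their fitted additive components converge strongly too.*

**5. Proof of Theorem 4.3.** We need four lemmas. Let $C$ be the correlation matrix of $\operatorname{diag}(p)-pp'$, let $\sigma_j^2=p_j(1-p_j)$, and let $B=C-I$. Thus $B_{jj'}=-(\theta_j\theta_{j'})^{1/2}$ for $j\ne j'$. Let $N$ be the matrix with entries $\gamma B_{jj'}^2$.

LEMMA 5.1. *$C$ is positive definite, and for $v_j=u_j/\sigma_j$,*
$$\langle v,C^{-1}v\rangle-(1-\alpha)\|v\|^2=Q(u;\Lambda_\alpha(t))/\omega.\tag{5.1}$$
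*The spectral radius of $N$ equals 1 if $t=\tau_\alpha$ and is less than 1 if $t>\tau_\alpha$.*

PROOF. The inverse of $\operatorname{diag}(p)-pp'$ is $\operatorname{diag}(1/p_j)+\mathbf 1\mathbf 1'/\omega$. With (4.1), this gives the first two assertions. The Perron root $\varrho$ of $N$ solves $\sum_j\gamma\theta_j^2/(\varrho+\gamma\theta_j^2)=1$. At $\varrho=1$ the left side is $d\alpha+(1+\gamma t^2)^{-1}$, which decreases in $t$ and equals 1 at $\tau_\alpha$. □

Fix a rational $\beta\in(a,\alpha)$ so close to $\alpha$ that $N_\beta=\{(1-\beta)\beta^{-1}B_{jj'}^2\}$ also has spectral radius less than 1. Let
$$K=(\Pi+D)/\beta,\qquad D=\operatorname{diag}\big(\max\{\beta-\Pi_{rr},(\beta-a)/2\}\big).$$
Both $K$ and $K^{-1}$ are bounded. By (P2) and $\beta<\frac12$, there is an $r_0$ such that
$$K_{rr}=1,\qquad\sum_{s\ne r}K_{rs}^2=\frac{\Pi_{rr}(1-\Pi_{rr})}{\beta^2}\le\frac{1-\beta}\beta\qquad\text{for }r_0<r\le n-r_0.\tag{5.2}$$
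Since $K\ge\Pi/\beta$ and $v'K^{-1}v=\sup_y(2v'y-y'Ky)$,
$$v'K^{-1}v\le\beta v'v\qquad\text{if }\Pi v=v.\tag{5.3}$$

Call a pair $(j,i)$ a *slot*. On vectors indexed by slots, let $K$ act on each variable through its ranks, and let $C$ and $B$ act on each observation. Put
$$G=K^{-1}+C^{-1}-I .$$

Say that a bounded sequence of matrices has *short range* if it can be approximated in operator norm, uniformly in $n$, by matrices whose entries vanish beyond a fixed graph distance. By (P1) and the Weierstrass theorem, $K^{-1}$ has short range on the path $1,\dots,n$. Likewise, $G$ and its continuous functions have short range on the rank graph.

We use the localization formula from the theory of Schrödinger operators [Cycon, Froese, Kirsch and Simon (1987), Chapter 3], in the following form. Let $\chi_m$ be diagonal matrices with $\sum\chi_m^2=I$. The map $F\mapsto\sum\chi_mF\chi_m$ does not increase the norm, and it multiplies the $(x,y)$ entry by $\sum_m\chi_m(x)\chi_m(y)$. Our graphs have bounded degrees. So a short range $F$ is changed arbitrarily little if these multipliers are close enough to 1 up to a large enough distance.

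LEMMA 5.2. *For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, $v'Gv\ge-\varepsilon v'v$ whenever $v$ is supported on at most $\delta n$ observations.*

PROOF. Write $v_{\mathcal B}$ for the restriction of $v$ to a block $\mathcal B$. Average $\sum_{\mathcal B}v_{\mathcal B}'K^{-1}v_{\mathcal B}$ over the $L$ residue classes. This multiplies the entries of $K^{-1}$ by $(1-|r-s|/L)_+$. By localization, we can choose $L\ge r_0$ so that the average is at most $v'K^{-1}v+\varepsilon v'v/2$.

Fix a residue class, and take $\delta$ from Lemma 4.2(b). Consider any $m$ slots in the support of $v$, involving $s$ observations and $s'$ inner blocks. These observations have $(d+1)s-m$ other slots. Hence $s'+(d+1)s-m\ge(d-\eta)s$, that is,
$$m\le s'+(1+\eta)s .$$
By the max-flow min-cut theorem, each slot in the support can divide a unit weight between its observation and its block so that observations receive at most $1+\eta$, inner blocks at most 1, and other blocks nothing.

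The Cauchy–Schwarz inequality gives $v_j(i)^2\le v(i)'C^{-1}v(i)$. By (5.2), it also gives $v_j(i)^2\le v_{\mathcal B}'K^{-1}v_{\mathcal B}$ if the slot lies in the inner block $\mathcal B$. Summing with the weights,
$$v'v\le\sum_{\mathcal B}v_{\mathcal B}'K^{-1}v_{\mathcal B}+(1+\eta)v'C^{-1}v .$$
Average over the residue classes and take $\eta=\varepsilon/(2\|C^{-1}\|)$. □

Let KL denote Kullback–Leibler divergence, and let $F_{ii}$ be the diagonal block of $F$ belonging to observation $i$.

LEMMA 5.3. *There are positive definite matrices $S$ with $\operatorname{tr}S^2=O(n)$, $n^{-1}\sum_i\|S_{ii}-C\|\to0$ and*
$$\limsup n^{-1}\mathrm{KL}\{\mathcal N(0,S)\,\|\,\mathcal N(0,K)\}\le-\tfrac12\log\det C .$$

PROOF. Write $|F|_2^2=n^{-1}\operatorname{tr}F'F$ and $|F|_1=n^{-1}\operatorname{tr}(F'F)^{1/2}$. Let $G=G_+-G_-$ be the decomposition into positive and negative parts. Each column $y$ of $G_-$ is uniformly close to a vector with support of bounded size. So by Lemma 5.2, the diagonal entries $-y'Gy$ of $G_-^3$ tend to zero uniformly. Thus $|G_-|_2\to0$.

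Put $A=K-I$. Then $G=K^{-1}(I-AB)C^{-1}$, so that
$$GF_m=I-K^{-1}(AB)^mK,\qquad\text{where }F_m=C\sum_{\nu=0}^{m-1}(AB)^\nu K .$$
We claim that, for each $m$,
$$\limsup|(AB)^m|_2\le ce^{-m/c},\qquad n^{-1}\sum_i\|(F_m)_{ii}-C\|\to0.\tag{5.4}$$
By (P1) it suffices to prove this with $A$ truncated to a fixed band. By Lemma 4.2(a) we may consider only those $i$ about which a large ball is a copy of the ball in $\mathbb T$. There (5.2) applies.

Now $F_m-C$ is a sum of alternating products of $A$ and $B$, each containing $A$. A factor $A$ moves along a line to another vertex, and a factor $B$ changes the line. In a tree such walks never return to $i$, and different walks end in different slots. Hence $(F_m)_{ii}=C$, and the sum of squares of row $(j,i)$ of $(AB)^m$ is at most $(N_\beta^m\mathbf 1)_j$. This proves (5.4). It also follows that $\limsup|F_m|_2\le c$ uniformly in $m$.

Let $S=(G_++\varepsilon I)^{-1}$. In the rest of the proof $c$ does not depend on $\varepsilon$. We have
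$$S-F_m=S\{K^{-1}(AB)^mK-G_-F_m\}-\varepsilon SF_m .$$
Choose $m$ so that the first term on the right has $|\cdot|_2\le\varepsilon$ for large $n$. Since $\|\varepsilon S\|\le1$, we get $|S|_2\le c$. Then $|\varepsilon SF_m|_1\le\varepsilon|S|_2|F_m|_2\le c\varepsilon$, and therefore
$$\limsup n^{-1}\sum_i\|S_{ii}-C\|\le c\varepsilon.\tag{5.5}$$

Twice the divergence equals
$$\operatorname{tr}(K^{-1}S)-n(d+1)+\log\det(G_++\varepsilon I)+\log\det K .$$
Here $K^{-1}=G-(C^{-1}-I)$, $\operatorname{tr}GS\le n(d+1)$ and $\operatorname{tr}(C^{-1}-I)C=0$. By (5.5), the first two terms together are at most $c\varepsilon n$.

For the determinants, replace $C$ by $C_s=I+sB$, $0\le s\le1$, and let $M_s$ be the resulting matrix $G_++\varepsilon I$. Lemma 5.2 and the preceding bounds hold for $C_s$, with $c$ uniform in $s$. Concavity of $\log\det$ and (5.5) give
$$\log\det M_{s'}-\log\det M_s\le\operatorname{tr}M_s^{-1}(M_{s'}-M_s)\le n\{\operatorname{tr}C_s(C_{s'}^{-1}-C_s^{-1})+c\varepsilon|s'-s|+o(1)\}.$$
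Sum over a grid in $[0,1]$, let $n\to\infty$, and refine the grid. The sum of the last traces tends to $-\log\det C$. Also $\log\det M_0+\log\det K=\log\det(I+\varepsilon K)\le c\varepsilon n$. The lemma follows on letting $\varepsilon\to0$ slowly with $n$. □

LEMMA 5.4. *Let $v$ converge weakly to $W$, and put $\bar v=E(W|Z)$. Then*
$$\liminf\langle v,Gv\rangle_n\ge E\,\bar v'C^{-1}\bar v-\|v^\circ\|^2 .$$

PROOF. Suppose first that the entries of $v$ are uniformly bounded. We may assume that $\langle v,K^{-1}v\rangle_n$ converges, and that the empirical law of $(Z(i),v(i))$ converges to the law of some $(Z,V)$. Then $E(V|Z)=\bar v$.

Take $\pi_n=\mathcal N(0,K)$, which is nonrandom when indexed by ranks. Take $\nu_n=\mathcal N(sv,S)$, where $0<s<1$. Jensen's inequality gives
$$n\int\mathcal I\,d\nu_n\le\mathrm{KL}(\nu_n\|\pi_n)+\log\int e^{n\mathcal I}d\pi_n ,$$
however $\nu_n$ depends on the data. By Lemmas 4.2(c) and 5.3,
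$$\limsup\int\mathcal I\,d\nu_n\le-\tfrac12\log\det C+\tfrac12s^2\lim\langle v,K^{-1}v\rangle_n+\varepsilon_J.\tag{5.6}$$

Let $\xi\sim\mathcal N(0,C)$ be independent of $(Z,V)$. By Lemma 5.3, for all but $o(n^2)$ pairs of observations their joint covariance under $\nu_n$ is within $o(1)$ of $\operatorname{diag}(C,C)$. By Chebyshev's inequality, the empirical law defining $\mathcal I$ converges in $\nu_n$-probability to the law of $(\zeta,[\xi+sV])$.

So the left side of (5.6) is the corresponding entropy difference for this law. That difference is the divergence, on the partition, between the law of $\xi+sV$ given $\zeta$ and the product of the laws of $\xi_j+sV_j$ given $\zeta_j$. Along a refining sequence of partitions that generates the Borel sets, it increases to
$$\sum_j\operatorname{Ent}(\xi_j+sV_j\mid\zeta_j)-\operatorname{Ent}(\xi+sV\mid\zeta),\tag{5.7}$$
where the entropies are now differential.

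If $\Xi$ is bounded, centred and independent of $\xi$, then
$$\operatorname{Ent}(\xi+s\Xi)=\operatorname{Ent}(\xi)+\tfrac12s^2E\,\Xi'C^{-1}\Xi-\mathrm{KL}(\xi+s\Xi\,\|\,\xi).$$
The chi-square bound shows that the last divergence is at most $\log E\exp(s^2\Xi'C^{-1}\tilde\Xi)=O(s^4)$, where $\tilde\Xi$ is an independent copy of $\Xi$. Apply this expansion and its one-dimensional version conditionally in (5.7). Since $\sum\operatorname{Ent}(\xi_j)-\operatorname{Ent}(\xi)=-\frac12\log\det C$, the constant terms in (5.6) cancel. We are left with
$$\sum_jE\operatorname{Var}(V_j|\zeta_j)-E\operatorname{tr}\{C^{-1}\operatorname{Cov}(V|\zeta)\}\le\lim\langle v,K^{-1}v\rangle_n+2\varepsilon_J/s^2+cs^2,$$
where $c$ does not depend on $J$. Let $J\to\infty$ and then $s\to0$. The left side tends to
$$EV'V-\|v^\circ\|^2-EV'C^{-1}V+E\,\bar v'C^{-1}\bar v,$$
and this proves the bounded case.

For general $v$, let $\mathcal S$ be the set of observations at which some $|v_j(i)|$ exceeds $\Theta$. It has at most $cn/\Theta^2$ elements. Put
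$$\vartheta(i)=\tfrac\pi2\min\{1,\operatorname{dist}(i,\mathcal S)/w\},\qquad v^{(1)}=v\sin\vartheta,\qquad v^{(2)}=v\cos\vartheta .$$
Choose $w$ so that localization by $\sin\vartheta$ and $\cos\vartheta$ changes $G$ by at most $\varepsilon$. The vectors $v^{(2)}$ and $v-v^{(1)}$ are supported on at most $c_wn/\Theta^2$ observations. For large $\Theta$, Lemma 5.2 gives
$$\langle v,Gv\rangle_n\ge\langle v^{(1)},Gv^{(1)}\rangle_n-2\varepsilon\|v\|_n^2 .$$

The entries of $v^{(1)}$ are bounded by $\Theta$, so the first case applies along a subsequence, with some limit $\bar v_\Theta$ in place of $\bar v$. We use one subsequence for all integers $\Theta$. The Cauchy–Schwarz inequality gives $E|\bar v_\Theta-\bar v|=O(1/\Theta)$. All the $|\bar v_\Theta|$ are dominated by the conditional expectation, given $Z$, of a weak limit of $|v|$, and this is square integrable. Hence $\bar v_\Theta\to\bar v$ in $L^2$. Let $\Theta\to\infty$ and then $\varepsilon\to0$. □

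PROOF OF THEOREM 4.3. Put $v_j=u_j/\sigma_j$, and assume that all the inner products $\langle v_j,v_{j'}\rangle_n$ converge. Let $\Gamma=\lim\|v\|_n^2-\|v^\circ\|^2$.

For continuous functions $g_j$ of $Z_j$, apply Lemma 5.4 to the vector with components $v_j-\hat P_jg_j$. Use (5.3) and (P3), and then let $g_j\to v_j^\circ$ in $L^2$. The terms involving $g$ and $C^{-1}$ cancel between the two sides, and we obtain
$$\lim\langle v,C^{-1}v\rangle_n\ge E\,\bar v'C^{-1}\bar v+(1-\beta)\Gamma .$$
By (5.1),
$$\lim Q_n(u;\Lambda_\alpha(t))/\omega\ge(\alpha-\beta)\Gamma+E\,\bar v'C^{-1}\bar v-(1-\alpha)\|v^\circ\|^2.\tag{5.8}$$
Now $\bar v'C^{-1}\bar v\ge2(1-\alpha)\bar v'v^\circ-(1-\alpha)^2v^{\circ\prime}Cv^\circ$ and $E\,\bar v'v^\circ=\|v^\circ\|^2$. So the last two terms of (5.8) together are at least
$$(1-\alpha)^2\{\|v^\circ\|^2/\gamma-E\,v^{\circ\prime}Bv^\circ\}=\Big\|\sum_jy_j\Big\|^2+\sum_j\Big(\frac1{\gamma\theta_j}-1\Big)\|y_j\|^2=Q(y;t),$$
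where $y_j=(1-\alpha)\theta_j^{1/2}v_j^\circ$. That is, $y=(\kappa u_0^\circ,u_1^\circ,\dots,u_d^\circ)$. Since $\sigma_j\le1$, the theorem holds with $\eta=\omega(\alpha-\beta)$. □

**6a. Expressions for the extremal functions.** We now construct two kinds of functions. The first lives on a bounded number of observations and produces the noise level. The second carries the signal.

LEMMA 6.1. *If $0<\alpha<\min\{a,1/(d+1)\}$, then $\liminf\hat\lambda_l\ge\Lambda_\alpha(0)$.*

PROOF. Let $\Pi^\infty_{r^*r^*}=a$. Column $r^*$ of $\Pi^\infty/a$ has value 1 at $r^*$ and sum of squares $1/a<1/\alpha$. Approximate it by a finite combination of B-splines, rescale, and add a multiple of a distant B-spline. This gives a finitely supported spline $y$ with $y_{r^*}=1$ and $y'y=1/\alpha$. Call $r^*$ its *base*.

Take $t=\tau_\alpha$, and build $v$ on $\mathbb T$ in generations $0,\dots,m_0$. Generation 0 is a copy of $y$ in component 0, placed along the 0-line and based at the root. Suppose that a copy of generation $m<m_0$, on a $j$-line, has value $z\ne0$ at a vertex other than its base. For each $j'\ne j$, place the copy $C_{j'j}zy$ in component $j'$ along the $j'$-line of this vertex, based there.

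With positive probability all of the finitely many bases have label $r^*$. By Lemma 4.2(a), for large $n$ the rank graph contains $l$ disjoint balls labelled in this way. Each of them carries such a vector $v$, with $\hat P_jv_j=v_j$.

For each copy, $\alpha$ times its sum of squares is the square of its base value. So $(1-\alpha)v'v$ is the sum of the squares of all nonbase values. At a nonbase vertex of generation $m<m_0$, the vector $v(i)$ is $z$ times a column of $C$, and hence $v(i)'C^{-1}v(i)=z^2$. Thus only the root and the last generation contribute to $v'C^{-1}v-(1-\alpha)v'v$.

The squared base values of generation $m$ and colour $j$ add up to $(N^m)_{0j}$. The matrix $N$ is symmetric, nonnegative and irreducible, with Perron root 1. It follows that
$$v'C^{-1}v-(1-\alpha)v'v\le c,\qquad v_0'v_0\ge\sum_{m\le m_0}(N^m)_{00}\ge m_0/c .$$
By (5.1), $Q_n(u;\Lambda_\alpha(0))\le(c/m_0)\|u_0\|_n^2$ on the span of the $l$ vectors $u_j=\sigma_jv_j$. Centring changes these forms by $O(n^{-1})\|u_0\|_n^2$. Apply the max–min principle and let $m_0\to\infty$. □

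The next construction is a martingale of the type introduced by Kesten and Stigum (1966).

LEMMA 6.2. *Let $q=0$ and $b>d+1$, and let $Uh=th$ with $t>\tau_a$. There is a $W_0\in H_0^\infty$, depending linearly on $h$, such that $U^\infty W_0=\Lambda_a(t)W_0$, $E_0W_0$ is a fixed nonzero multiple of $h$, and $\|W_0\|^2=\{1+\Delta(t)\}\|E_0W_0\|^2$.*

PROOF. Take $\alpha=a=1/b$ and $\|h\|=1$. Here $P_j^\infty$ averages over the $b$ vertices in the knot interval of the root. So $A_j=bP_j^\infty-I$ sums over the other $\gamma=b-1$ vertices.

Write $P_{\mathbf X}h=\sum\phi_j$, $g=(h,-\phi_1,\dots,-\phi_d)$ and $\rho=\sum g_j$. Then $E_0\rho=(1-t)h$ and $E_j\rho=0$ for $j\ge1$. Hence $g_j=-\gamma\theta_jE_j(\rho-g_j)$ for every $j$. Starting from $\psi^{(0)}=g$, define
$$\psi_j^{(m+1)}=-\theta_jA_j\sum_{j'\ne j}\psi_{j'}^{(m)} .$$
The first increment is $-\theta_jA_j(\rho-E_j\rho)$. The $m$th increment is a linear combination of the values of $\rho-E_{j'}\rho$ at vertices reached by $m$ moves along successively different lines, $j'$ being the last colour.

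Given the labels, these values are orthogonal to each other and to all functions of the mark of the root. So at each step the vector of squared norms of the increments is multiplied by the matrix $\{\gamma\theta_j^2\,1(j\ne j')\}$. This matrix is similar to $N$. By Lemma 5.1, $\psi^{(m)}$ converges in $L^2$ to some $\psi$, and $w_j=\|\psi_j-g_j\|^2$ satisfies
$$w_j=\gamma\theta_j^2\Big\{\|\rho-E_j\rho\|^2+\sum_{j'\ne j}w_{j'}\Big\}.\tag{6.1}$$
The first term in braces is $t(1-t)$ for $j=0$ and $1-t$ otherwise. Solving (6.1) gives $(1-a)w_0=\Delta(t)$.

Put $\Psi=\sum\psi_j$ and $W_j=\psi_j-p_j\Psi$. The equation $\psi_j=-\theta_jA_j(\Psi-\psi_j)$ yields
$$W_j=-bp_jP_j^\infty(\Psi-\psi_j)\in H_j^\infty,\qquad P_j^\infty\Psi=(1-\gamma\theta_j)P_j^\infty(\Psi-\psi_j).$$
So $\sum W_j=\omega\Psi$ is orthogonal to $H_1^\infty,\dots,H_d^\infty$, and its projection on $H_0^\infty$ is $\omega a(1-t)(tp_0)^{-1}W_0$. By (4.1), $U^\infty W_0=\Lambda_a(t)W_0$.

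Finally, given $Z_0$, the function $P_0^\infty(\Psi-\psi_0)$ is an average of $b$ independent terms with mean $-th$. By (6.1), each has expected conditional variance $\gamma t^2w_0$. Its squared norm is therefore $t^2\{1+(1-a)w_0\}$. □

**6b. The proofs of Theorem 4.4 and of the main results.** To an eigenvector $h$ of $\hat U$ we attach $u=(h,-\phi_1,\dots,-\phi_d)$, where $\phi_j\in\hat H_j$ and $\sum\phi_j=\hat P_{\mathbf X}h$. If the eigenvalue is $\hat\lambda$, then $u$ is orthogonal to $\hat H_0\times\dots\times\hat H_d$ in the bilinear form of $Q_n(\cdot\,;\hat\lambda)$.

PROOF OF THEOREM 4.4. Take an $l$-dimensional subspace of $H_0^\infty$ that nearly attains $\mu_l$. Approximate the projections of a basis by sums of elements of $H_1^\infty,\dots,H_d^\infty$. All these functions are strong limits from the spaces $\hat H_j$. Hence $\liminf\hat\lambda_l\ge\mu_l$.

Next we show that the vectors $u$ attached to unit eigenvectors are bounded. If not, rescaling gives a sequence with $\|u\|_n=1$, $\|u_0\|_n\to0$ and $\|\sum u_j\|_n\to0$. Theorem 4.3 then gives
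$$-\eta(1-\|u^\circ\|^2)\ge\omega\|u_1^\circ+\dots+u_d^\circ\|^2 .$$
So $\|u^\circ\|=1$ and $\sum u_j^\circ=0$, contrary to Assumption 1.

Now let $\hat\lambda_l\to\lambda>\Lambda_a(0)$, and choose $\alpha$ and $t$ as in Theorem 4.3 with $\Lambda_\alpha(t)<\lambda$. Let $u$ belong to $\hat\lambda_s$, where $s\le l$, and let $W$ be its weak limit. Choose $\tilde u_j\in\hat H_j$ converging strongly to $W_j$.

The difference $u-\tilde u$ tends weakly to zero. The orthogonality property of $u$ therefore gives $Q_n(u-\tilde u;\hat\lambda_s)\to0$. On the other hand, $Q_n$ increases in its second argument, so Theorem 4.3 bounds this quantity below by $\eta\|u-\tilde u\|_n^2-o(1)$. Thus $u\to W$ strongly.

The eigenvalue equations pass to the limit. They give $l$ orthonormal eigenfunctions of $U^\infty$ with eigenvalues at least $\lambda$. Hence $\mu_l\ge\lambda$. □

PROOF OF THEOREM 3.1. In Lemma 6.1 let $\alpha$ increase to $\min\{a,1/(d+1)\}$. Since $\Lambda_\alpha(0)\to1$ as $\alpha\to1/(d+1)$, this proves (a). If $(d+1)a<1$, it shows together with Theorem 4.4 that
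$$\hat\lambda_l\to\lambda_l^\infty=\max\{\mu_l,\Lambda_a(0)\}.$$

(b) Let $h$ lie in the span of $h_1,\dots,h_l$, and let $\rho=h-P_{\mathbf X}h$. Since $E_1\rho=0$, the shifts of $\rho$ along the 1-line are orthogonal, and they are independent of the labels. By Lemma 2.1, $\|P_1^\infty\rho\|^2=\|\rho\|^2/b$. Therefore $1-\mu_l\le(1-1/b)(1-\lambda_l)$, which completes the lower bound.

For the upper bound, take $a<\alpha<1/(d+1)$ and $\max(\tau_\alpha,\lambda_l)<t<1$. Suppose that $\hat\lambda_l\ge\Lambda_\alpha(t)$ along a subsequence. Choose a combination $u$ of the vectors attached to the first $l$ eigenvectors, with $\|u_0\|_n=1$ and $\langle u_0,h_s\rangle_n=0$ for $s<l$. It is bounded, and $Q_n(u;\Lambda_\alpha(t))\le0$. Since $u_0^\circ$ is orthogonal to $h_1,\dots,h_{l-1}$, Theorem 4.3 gives
$$0\ge\eta(1-\|u_0^\circ\|^2)+\omega\kappa^2(t-\lambda_l)\|u_0^\circ\|^2 .$$
This is impossible. Hence $\lambda_l^\infty\le\Lambda_\alpha(t)$. Now let $\alpha\to a$ and $t\to\max(\tau_a,\lambda_l)$.

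(c) For the vector attached to $\hat h$, we have $Q_n(u;\Lambda_\alpha(t))=\Lambda_\alpha(t)-\hat\lambda_1$. By (b) and Theorem 4.3,
$$\Lambda_\alpha(t)-\Lambda_a(0)\ge\omega\kappa^2(t-\lambda_1)\|u_0^\circ\|^2 .$$
Let $\alpha\to a$ and $t\to\tau_a$. The left side tends to zero, and the coefficient on the right has a positive limit. So $u_0^\circ=0$ for every weak limit. □

PROOF OF THEOREM 3.2. If $\lambda_l>\tau_a$, Lemma 6.2 applied to $h_1,\dots,h_l$ gives linearly independent eigenfunctions of $U^\infty$. Hence $\mu_l\ge\Lambda_a(\lambda_l)$, and (a) follows from Theorem 3.1(b).

If $\lambda_1>\tau_a$, part (a) shows that the top eigenspaces of $U^\infty$ and $U$ have the same dimension. So the former consists of the functions of Lemma 6.2. By Theorem 4.4, along subsequences $\hat h$ converges strongly to a unit vector $W_0$ in this space. The sum in (b) then tends to $\|E_0W_0\|^2=1/\{1+\Delta(\lambda_1)\}$. □

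PROOF OF THEOREM 3.3. (a) Fix $b$, and let $\tilde\Pi$ average over consecutive groups of $b$ ranks, the last group being possibly shorter. It satisfies (P1)–(P3) with $a=1/b$.

On a knot interval, a spline and $k^{-1}$ times its derivative are bounded by $c$ times the root mean square of its sampled values there. Treating separately the groups that contain a knot, we get
$$\|u-\tilde\Pi u\|_n^2\le c(bk/n)\|u\|_n^2$$
for every sampled spline $u$. Hence the conclusion of Theorem 4.3 carries over from $\tilde\Pi$ to $\Pi$. Since $b$ is arbitrary, it holds for every $0<\alpha<1/(d+1)$.

If $g$ is bounded and $E_jg=0$, conditioning on the $j$th coordinates gives $E\|\hat P_jg\|_n^2\le c(k+q)/n\to0$. Together with (P3), this lets us assume that $\hat P_jg\to E_jg$ strongly for every dyadic step function $g(Z)$.

The proof of Theorem 4.4 now applies with $L^2(\Omega)$, $P_j^\infty$ and $U^\infty$ replaced by $L^2(Z)$, $E_j$ and $U$. The number $\Lambda_a(0)$ is replaced by 0, because $\Lambda_\alpha(t)\to t$ as $\alpha\to0$. This proves both assertions.

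(b) Call an observation isolated if no other is within $(q+1)/k$ of it in $Y$, and none is within this distance in $X_1$. The expected number of isolated observations is at least $n(1-c/k)^n=n^{1-o(1)}$. Changing one observation changes this number by a bounded amount, so its variance is $O(n)$ by the Efron–Stein inequality. Thus an isolated observation exists with probability tending to one.

On the sample, its indicator is a multiple of a B-spline in $Y$ and also of a B-spline in $X_1$. After centring and scaling, it gives an exact fit. □

**7. Proof of Lemma 4.2.** Let $f_J$ be the average of $f$ on the dyadic cubes of side $2^{-J}$, and let $\Pr_J$ refer to sampling from $f_J$. Since $f$ is bounded, $\varepsilon_J=\int f\log(f/f_J)\to0$. The law of large numbers for the log likelihood ratio gives, for any events $\mathcal A_n$ and any $\eta>0$,
$$\Pr(\mathcal A_n)\le e^{n(\varepsilon_J+\eta)}{\Pr}_J(\mathcal A_n)+o(1).\tag{7.1}$$
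Call the observations with a given value of $\zeta_j$ a *slab*. Under $\Pr_J$, given the cubes of all the observations, the $j$-ranks within each slab are uniformly permuted. These permutations are independent over slabs and variables.

(a) Take $J$ at least as large as the dyadic level of $\Phi$. Condition on cubes whose frequencies converge to their probabilities, and explore the ball about a random observation under $\Pr_J$. Each newly revealed rank is uniform among the unused ranks of its slab. So its label is asymptotically uniform, and with probability tending to one it is far from the ends of the slab and from the ranks already seen. Its neighbours are drawn without replacement from the slab. Hence the conditional mean of $n^{-1}\sum\Phi^n(i)$ tends to the mean of $\Phi$ on the tree built from $f_J$. This mean tends to $E\Phi$ as $J\to\infty$, because $f_J\to f$ in $L^1$.

A transposition of two ranks changes $\sum\Phi^n(i)$ by a bounded amount. The martingale inequality for random permutations [Maurey (1979)] bounds the conditional probability of a deviation $\epsilon n$ from the conditional mean by $2e^{-\epsilon^2n/c}$, where $c$ does not depend on $J$. Choose $J$ with $\varepsilon_J<\epsilon^2/c$ and apply (7.1).

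(b) Prescribe all the ranks of $s\le n/2$ given observations, and condition on the other $n'=n-s$. For variable $j$, let $G_{jm}$ be the $n'+1$ spacings of these others. Let $s_{jm}$ be the number of given observations that must fall in spacing $m$. The conditional probability of the prescribed ranks is at most
$$(\sup f)^s\prod_j\Upsilon_j,\qquad\Upsilon_j=\prod_mG_{jm}^{s_{jm}}/s_{jm}!\,.$$
Each variable is uniform, so the Dirichlet moment formula gives
$$E\Upsilon_j^{d+1}=\frac{n'!}{\{n'+(d+1)s\}!}\prod_m\frac{\{(d+1)s_{jm}\}!}{(s_{jm}!)^{d+1}}\le\Big(\frac{d+1}{n'}\Big)^{(d+1)s}.$$
By Hölder's inequality, the prescribed ranks have probability at most $(c/n)^{(d+1)s}$.

We may take $\eta<\frac12$. If $s$ observations violate (b), their ranks lie in the noninner blocks and in at most $(d-\eta)s$ inner blocks. There are at most $(en/s)^s$ choices of the observations and $(cn/s)^{(d-\eta)s}$ choices of the blocks. After these are chosen, there are at most $(cs)^{(d+1)s}$ choices of the ranks. So the probability of a violation is at most
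$$\sum_{1\le s\le\delta n}\{c(s/n)^\eta\}^s,$$
which tends to zero if $c\delta^\eta\le\frac12$.

(c) Fix $x$ and condition on the cubes under $\Pr_J$. The sequences $\{[x_j(R_{ji})]\}_{i\le n}$, $j=0,\dots,d$, are independent. The $j$th is uniform among the sequences with given frequencies in each slab. By the standard bounds for multinomial coefficients, there are at least $(n+1)^{-c}\exp\{n\operatorname{Ent}([x_j]\mid\zeta_j)\}$ of these.

A given joint table of frequencies has at most $\exp\{n\operatorname{Ent}([x_0],\dots,[x_d]\mid\zeta)\}$ realizations, and there are at most $(n+1)^c$ tables. Hence the expectation of $e^{n\mathcal I(x)}$ under $\Pr_J$ is at most $(n+1)^c$, uniformly in $x$. Integrate with respect to $\pi_n$, and apply Markov's inequality and (7.1) with $\eta/2$ in place of $\eta$. □

## REFERENCES

AUDIBERT, J.-Y. and CATONI, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39** 2766–2794.

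AUSTIN, T. (2025). Annealed almost periodic entropy. arXiv:2507.08909.

BACKHAUSZ, Á. and SZEGEDY, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.* **47** 1677–1725.

BAO, Z., HU, J., PAN, G. and ZHOU, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Ann. Statist.* **47** 612–640.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics* **186** 345–366.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–619.

BRITO, G., DUMITRIU, I. and HARRIS, K. D. (2022). Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* **31** 229–267.

BURMAN, P. (1991). Rates of convergence for the estimates of the optimal transformations of variables. *Ann. Statist.* **19** 702–723.

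BYKHOVSKAYA, A. and GORIN, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

CYCON, H. L., FROESE, R. G., KIRSCH, W. and SIMON, B. (1987). *Schrödinger Operators.* Springer, Berlin.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DOGON, A. and MAOR, G. (2026). Strong convergence for zig-zag products and typical spectra of irregular graphs. arXiv:2611.09732.

FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195** No. 910.

KESTEN, H. and STIGUM, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1463–1481.

MAUREY, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris Sér. A* **288** 679–681.

OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166** 1175–1194.

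Strong convergence of the degree regular block model by the polynomial method (2026). arXiv:2612.17118.

WACHTER, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8** 937–957.
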